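\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[top=30truemm,bottom=30truemm,left=25truemm,right=25truemm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\def\MC{{\mathcal{C}}}
\def\MS{{\mathcal{S}}}
\def\MR{{\mathcal{R}}}
\def\tr{\operatorname{tr}}
\def\rk{\operatorname{rank}}
\def\diag{\operatorname{diag}}
\def\E{{\mathrm{E}}}
\def\BRM{{\mathrm{BRM}}}
\def\ii{{\mathrm{i}}}
\def\ve{\varepsilon}
\def\leL{\leq_{\mathrm{L}}}
\def\geL{\geq_{\mathrm{L}}}
\newcommand{\fn}[1]{\|#1\|_{\mathrm{F}}}
\def\bA{\boldsymbol{A}}\def\bB{\boldsymbol{B}}\def\bC{\boldsymbol{C}}
\def\bD{\boldsymbol{D}}\def\bE{\boldsymbol{E}}\def\bF{\boldsymbol{F}}
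\def\bG{\boldsymbol{G}}\def\bH{\boldsymbol{H}}\def\bI{\boldsymbol{I}}
\def\bJ{\boldsymbol{J}}\def\bK{\boldsymbol{K}}\def\bL{\boldsymbol{L}}
\def\bM{\boldsymbol{M}}\def\bN{\boldsymbol{N}}\def\bP{\boldsymbol{P}}
\def\bQ{\boldsymbol{Q}}\def\bR{\boldsymbol{R}}\def\bS{\boldsymbol{S}}
\def\bT{\boldsymbol{T}}\def\bU{\boldsymbol{U}}\def\bV{\boldsymbol{V}}
\def\bW{\boldsymbol{W}}\def\bX{\boldsymbol{X}}\def\bY{\boldsymbol{Y}}
\def\bZ{\boldsymbol{Z}}\def\bO{\boldsymbol{\Omega}}\def\bPi{\boldsymbol{\Pi}}
\def\bLam{\boldsymbol{\Lambda}}\def\bDel{\boldsymbol{\Delta}}
\def\bSig{\boldsymbol{\Sigma}}\def\bbe{\boldsymbol{\beta}}
\def\by{\boldsymbol{y}}\def\bu{\boldsymbol{u}}\def\bv{\boldsymbol{v}}
\def\bq{\boldsymbol{q}}\def\bzero{\boldsymbol{0}}

\title{\Large\textbf{Sharp stability of the equality between two Bayes linear estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
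\maketitle

\begin{abstract}
Mukasa showed that a Bayes linear estimator built for spherical errors and a prior moment matrix $\bK_2$ is optimal for an error covariance $\bO$ and a prior moment matrix $\bK_1$ exactly when $\bO\bX\bK_2=\bX\bK_1$.
We prove a sharp quantitative form of this theorem.
If the excess Bayes risk per coefficient is $\rho$, then the model lies within squared Frobenius distance $O(\sqrt{\rho})$ per coefficient of a model that has the same design and satisfies Mukasa's condition.
The constant depends only on the extreme eigenvalues of $\bO$, and not on the dimensions, the design or the priors. The order $\sqrt{\rho}$ cannot be improved.
The design may have any rank, and $\bO$ may be singular if the working signal $\bX\bK_2\bX^\top$ is bounded.
The main step is a joint diagonalization theorem for almost commuting real matrices in which the column space of one matrix is not allowed to grow.
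\end{abstract}

\section{Introduction}\label{sec:1}
Let $\by\in\mathbb{R}^n$ follow the general linear model
\begin{align}\label{glm}
\by=\bX\bbe+\boldsymbol{\ve},\quad \E[\boldsymbol{\ve}\mid\bbe,\sigma^2]=\bzero,\quad \mathrm{Cov}(\boldsymbol{\ve}\mid\bbe,\sigma^2)=\sigma^2\bO,
\end{align}
with a fixed design $\bX\in\mathbb{R}^{n\times k}$ of arbitrary rank and $\bO\in\MS^N(n)$.
We write $\MS^N(m)$ for the set of real positive semidefinite $m\times m$ matrices and $\leL$ for the L\"owner ordering.
The column space, Moore--Penrose inverse, spectral norm and Frobenius norm of $\bA$ are $\MC(\bA)$, $\bA^+$, $\|\bA\|$ and $\fn{\bA}$, and $[\bA,\bB]=\bA\bB-\bB\bA$.

Suppose that the prior satisfies $\E[\sigma^2]=\gamma>0$ and $\E[\bbe\bbe^\top]=\gamma\bK_1$.
Among estimators $\bL\by$, the Bayes risk matrix $\BRM(\bL\by)=\E[(\bL\by-\bbe)(\bL\by-\bbe)^\top]$ is smallest for the Bayes linear estimator (BLE)
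\begin{align*}
\hat{\bbe}_{BL}(\bO,\bK_1)=\bK_1\bX^\top(\bO+\bX\bK_1\bX^\top)^{+}\by ;
\end{align*}
see \cite{H69} and \cite{R76}.
A statistician who does not know $\bO$ may use $\hat{\bbe}_{BL}(\bI_n,\bK_2)$ instead, with a working matrix $\bK_2\in\MS^N(k)$.
For nonsingular $\bO$ and $\rk(\bX)=k$, \citet[Theorem~4.2]{M25} proved that the two estimators agree for all $\by$ if and only if
\begin{align}\label{exact}
\bO\bX\bK_2=\bX\bK_1 .
\end{align}
By Proposition~4.5 of that paper, this is also the condition for no Bayes risk to be lost.
We call a triple $(\bO,\bK_1,\bK_2)$ of positive semidefinite matrices \emph{exact} if it satisfies \eqref{exact}.

Conditions of this kind go back to the comparison of ordinary and generalized least squares by \cite{R67}, \cite{Z67} and \cite{K68}.
Versions for general ridge estimators were found by \cite{TK20}, \cite{MT25} and \cite{M26}.
Departures from equality have been classified by rank \citep{K98,TK20}, and the inefficiency of least squares has been bounded through the eigenvalues of $\bO$ \citep{BW75,K75}.
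These results do not describe the models in which the simpler BLE is \emph{nearly} optimal.
In particular, they leave open whether in high dimensions there are such models far from every exact triple.

The purpose of this paper is to show that there are none, and to find the optimal rate.
We measure the loss of optimality by the excess Bayes risk for $\bX\bbe$,
\begin{align*}
\MR=\gamma^{-1}\left\{\E\|\bX\hat{\bbe}_{BL}(\bI_n,\bK_2)-\bX\bbe\|^2-\E\|\bX\hat{\bbe}_{BL}(\bO,\bK_1)-\bX\bbe\|^2\right\}.
\end{align*}
Priors are compared through the hat matrices $\bS(\bK)=\bX\bK\bX^\top(\bI_n+\bX\bK\bX^\top)^{-1}$.
The distance $d$ between $(\bO,\bK_1,\bK_2)$ and $(\bO',\bK_1',\bK_2')$ is given by
\begin{align}\label{dist}
d^2=\fn{\bO-\bO'}^2+\fn{\bS(\bK_1)-\bS(\bK_1')}^2+\fn{\bS(\bK_2)-\bS(\bK_2')}^2 .
\end{align}
Let $\delta$ be the infimum of $d$ over all exact triples $(\bO',\bK_1',\bK_2')$ for the same $\bX$, and let $r=\rk(\bX)$.
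If the eigenvalues of $\bO$ lie in $[\kappa^{-1},\kappa]$, our main result states that
\begin{align}\label{intro}
\frac{\delta^2}{r}\leq C\kappa^5\left(\frac{\MR}{r}\right)^{1/2}
\end{align}
with an absolute constant $C$, whatever $n$, $\bX$, $\bK_1$ and $\bK_2$ may be.
The necessity of \eqref{exact} is the case $\MR=0$.

Section~\ref{sec:2} shows that $\MR$ controls the commutator $[\bS(\bK_2),\bO]$.
For least squares, the norm of the corresponding commutator was used as a measure of inefficiency by \cite{BW75}.
There the hat matrix is a projector, and commutativity is restored by deleting two blocks of $\bO$.
The hat matrix of a BLE can have any spectrum in $[0,1)$, so no such simple correction is available.

Section~\ref{sec:3} therefore deals with almost commuting matrices.
\cite{L97} proved that almost commuting Hermitian contractions are close to commuting ones in the spectral norm, uniformly in the dimension.
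\cite{LS16} proved the real version, and \cite{KS16} obtained the optimal exponent $1/2$ in the complex case.
For the normalized Frobenius norm, \cite{G10} and \cite{FK10} obtained the exponents $1/6$ and $1/4$; for recent work, see \cite{BK26}.
Our problem has an additional constraint. Since the design is fixed, the corrected hat matrix must vanish on $\MC(\bX)^\perp$ exactly, although the positive eigenvalues of $\bS(\bK_2)$ may be arbitrarily small.
Theorem~\ref{thm:joint} attains the exponent $1/2$ under this constraint, with the rank in place of the dimension. We know of no earlier result of this type.

Section~\ref{sec:4} contains the proof of \eqref{intro}, its extension to singular $\bO$, a converse inequality, and examples showing that the order is optimal.
Singular $\bO$ and rank-deficient $\bX$ were left for future work in \cite{M25}.
Section~\ref{sec:5} closes with some open points.

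\section{Preliminaries}\label{sec:2}
This section computes the excess risk and records the matrix facts needed later.
Put
\begin{align*}
\bH_i=\bX\bK_i\bX^\top,\quad \bT=\bO+\bH_1,\quad \bS=\bS(\bK_2),\quad \bN=\bS-\bH_1\bT^+ .
\end{align*}
The first part of the next proposition removes the rank assumptions from Mukasa's theorem.

\begin{prop}\label{pr:risk}
For any $\bX$ and any positive semidefinite $\bO,\bK_1,\bK_2$, the following hold.\\
(i) $\hat{\bbe}_{BL}(\bI_n,\bK_2)$ minimizes the Bayes risk matrix if and only if \eqref{exact} holds.\\
(ii) $\MR=\fn{\bN\bT^{1/2}}^2$, and
\begin{align}\label{NT}
\bN\bT=\bS\bO-(\bI_n-\bS)\bH_1=(\bI_n+\bH_2)^{-1}(\bH_2\bO-\bH_1).
\end{align}
(iii) $\fn{[\bS,\bO]}\leq 2(\|\bO\|\,\MR)^{1/2}$.
\end{prop}
\begin{proof}
Since $\MC(\bX\bK_1)=\MC(\bH_1)\subseteq\MC(\bT)$, the matrix $\bL_1=\bK_1\bX^\top\bT^+$ satisfies $\bL_1\bT=\bK_1\bX^\top$.
Completing the square as in \citet[Proposition~2.1]{M25} gives
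\begin{align}\label{square}
\BRM(\bL\by)&=\gamma(\bL\bT\bL^\top-\bL\bX\bK_1-\bK_1\bX^\top\bL^\top+\bK_1)\notag\\
&=\BRM(\bL_1\by)+\gamma(\bL-\bL_1)\bT(\bL-\bL_1)^\top .
\end{align}
Thus $\bL\by$ is a minimizer if and only if $\bL\bT=\bK_1\bX^\top$.
The working estimator is $\bL_2\by$ with $\bL_2=(\bI_k+\bK_2\bX^\top\bX)^{-1}\bK_2\bX^\top$.
For $\bL_2$ the condition reads $\bK_2\bX^\top(\bO+\bH_1)=(\bI_k+\bK_2\bX^\top\bX)\bK_1\bX^\top$, which reduces to the transpose of \eqref{exact}.
This proves (i).

Part (ii) follows from \eqref{square}, $\bX(\bL_2-\bL_1)=\bN$ and $\bH_1\bT^+\bT=\bH_1$.

For (iii), the matrix $\bH_1\bT^+\bO=\bH_1-\bH_1\bT^+\bH_1$ is symmetric, so $[\bS,\bO]=\bN\bO-\bO\bN^\top$.
Moreover, $\bO^2\leL\|\bO\|\bT$ gives $\fn{\bN\bO}^2\leq\|\bO\|\MR$.
\end{proof}

Both parts of the following lemma are standard; the second is a case of the theorem of \cite{DK70}.

\begin{lem}\label{lem:std}
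(i) If $\bH$ is Hermitian and $f$ has Lipschitz constant $\ell$ on its spectrum, then $\fn{[\bY,f(\bH)]}\leq\ell\fn{[\bY,\bH]}$ for every $\bY$.\\
(ii) Let $\bH,\bH'$ be symmetric. Let $\bE$ be a spectral projector of $\bH$ for a subset of $[1/2,\infty)$, and $\bQ$ one of $\bH'$ for a subset of $(-\infty,0]$. Then $\|\bQ\bE\|\leq2\|\bH-\bH'\|$.
\end{lem}
\begin{proof}
For (i), compare entries in an eigenbasis of $\bH$.
For (ii), take norms in the identity $\bQ\bE=\int_0^\infty e^{t\bH'}\bQ(\bH-\bH')\bE e^{-t\bH}\,dt$.
\end{proof}

The only deep result that we quote is the real form of Lin's theorem.

\begin{lem}[\citealp{LS16}]\label{lem:LS}
For each $\ve>0$ there is $\theta>0$, independent of the dimension, with the following property.
If $\bA,\bB$ are real symmetric, $\|\bA\|,\|\bB\|\leq1$ and $\|[\bA,\bB]\|\leq\theta$, then there are commuting real symmetric $\bA',\bB'$ with $\|\bA-\bA'\|\leq\ve$ and $\|\bB-\bB'\|\leq\ve$.
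\end{lem}

\section{Joint diagonalization within a prescribed column space}\label{sec:3}
The goal of this section is Theorem~\ref{thm:joint}.
It is preceded by two approximation results without a constraint on the column space (Lemmas~\ref{lem:free} and~\ref{lem:op}), and by the construction that allows the constraint to be imposed (Lemma~\ref{lem:major}).
Complex vectors and matrices occur as auxiliary objects, and $^*$ denotes the conjugate transpose.
A scalar $x$ added to a matrix stands for $x\bI$.

The first lemma says that a strengthened uncertainty inequality leaves room for only a few large eigenvalues of the commutator.

\begin{lem}\label{lem:count}
Let $\bA,\bB$ be real symmetric, $\bM=-\ii[\bA,\bB]$ and $D=\fn{[\bA,\bM]}^2+\fn{[\bB,\bM]}^2$.
Suppose that $\eta>0$ and that
\begin{align}\label{unc}
3\bv^*\bM\bv\leq\|(\bA-x)\bv\|^2+\|(\bB-y)\bv\|^2+\eta\|\bv\|^2
\end{align}
for all complex vectors $\bv$ and all $x,y\in\mathbb{R}$.
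Then, for every $h\geq4\eta$, the Hermitian matrix $\bM$ has at most $36D/h^3$ eigenvalues in $[h,2h]$.
\end{lem}
\begin{proof}
Dividing $\bA$ and $\bB$ by $\sqrt h$, we may assume $h=1$ and $\eta\leq1/4$.
Let $\chi:\mathbb{R}\to[0,1]$ have Lipschitz constant $2$, equal $1$ on $[1,2]$ and vanish outside $[1/2,5/2]$.
Put $\bW=\chi(\bM)$ and $w=\fn{\bW}$. It suffices to prove $w\leq6\sqrt D$.

The function $g(t)=\pi^{-1/4}e^{-t^2/2}$ satisfies
\begin{align*}
\int g^2=1,\quad \int t^2g^2=\int (g')^2=\frac12,\quad \int (g'')^2=\frac34 .
\end{align*}
Let $\bG_x=g(\bA-x)$, and let $\bq_j$ be an orthonormal eigenbasis of $\bB$ with eigenvalues $y_j$.
Apply \eqref{unc} to $\bv=\bG_x\bW\bq_j$ and $y=y_j$, sum over $j$, and integrate over $x$.
With $\widetilde{\bM}=\int\bG_x\bM\bG_x\,dx$, we get
\begin{align}\label{avg}
3\tr(\bW\widetilde{\bM}\bW)\leq\frac34w^2+\int\fn{[\bB,\bG_x\bW]}^2\,dx .
\end{align}

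Now use an eigenbasis of $\bA$, with eigenvalues $a_j$, and write $\bB=(b_{jl})$.
The $(j,l)$ entry of $\widetilde{\bM}$ is that of $\bM$ times $e^{-(a_j-a_l)^2/4}$.
As $1-e^{-t^2/4}\leq|t|/2$, we have $\fn{\widetilde{\bM}-\bM}\leq\sqrt D/2$, and so
\begin{align}\label{left}
\tr(\bW\widetilde{\bM}\bW)\geq\tr(\bM\bW^2)-\tfrac12w\sqrt D .
\end{align}
Next, $[\bB,\bG_x]=-\ii g'(\bA-x)\bM+\bR_x$, where $\bR_x$ has entries
\begin{align*}
b_{jl}\{g(a_l-x)-g(a_j-x)-(a_l-a_j)g'(a_j-x)\}.
\end{align*}
By Taylor's formula, the $L^2(dx)$ norm of this entry is at most $(\sqrt3/4)|b_{jl}|(a_j-a_l)^2$.
Here $|b_{jl}|(a_j-a_l)^2$ is the modulus of the $(j,l)$ entry of $[\bA,\bM]$.
The identity $[\bB,\bG_x\bW]=[\bB,\bG_x]\bW+\bG_x[\bB,\bW]$ and Lemma~\ref{lem:std}-(i) therefore give
\begin{align}\label{right}
\int\fn{[\bB,\bG_x\bW]}^2\,dx
&\leq\left(\tfrac1{\sqrt2}\fn{\bM\bW}+\tfrac{\sqrt3}4\fn{[\bA,\bM]}+2\fn{[\bB,\bM]}\right)^2\notag\\
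&\leq\tr(\bM^2\bW^2)+9D .
\end{align}
Since $3t-t^2\geq5/4$ on $[1/2,5/2]$, inserting \eqref{left} and \eqref{right} in \eqref{avg} yields $w^2\leq3w\sqrt D+18D$.
Hence $w\leq6\sqrt D$.
\end{proof}

\begin{lem}\label{lem:free}
There is an absolute constant $C_1$ such that any real symmetric $m\times m$ matrices $\bA_0,\bB_0$ admit commuting real symmetric $\bA',\bB'$ with
\begin{align*}
\fn{\bA_0-\bA'}^2+\fn{\bB_0-\bB'}^2\leq C_1\sqrt m\,\fn{[\bA_0,\bB_0]}.
\end{align*}
\end{lem}
\begin{proof}
We may assume that $e_0=\fn{[\bA_0,\bB_0]}^2>0$. Put $h=\frac12(e_0/m)^{1/2}$ and $\eta=h/2304$.
Let $(\bA,\bB)$ minimize the coercive function
\begin{align}\label{penal}
\fn{[\bA,\bB]}^2+\eta\left(\fn{\bA-\bA_0}^2+\fn{\bB-\bB_0}^2\right)
\end{align}
over real symmetric pairs. Comparison with $(\bA_0,\bB_0)$ shows that
\begin{align}\label{step}
\fn{\bA-\bA_0}^2+\fn{\bB-\bB_0}^2\leq e_0/\eta=4608\sqrt{me_0}.
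\end{align}
Write $\bJ=[\bA,\bB]=\ii\bM$.
The first-order conditions are $[\bJ,\bB]=-\eta(\bA-\bA_0)$ and $[\bA,\bJ]=-\eta(\bB-\bB_0)$.
By \eqref{step}, the quantity $D$ of Lemma~\ref{lem:count} is thus at most $\eta e_0$.

The second-order condition in a real symmetric direction $(\bP,\bQ)$ is
\begin{align}\label{second}
\fn{[\bP,\bB]+[\bA,\bQ]}^2+2\tr(\bJ^\top[\bP,\bQ])+\eta(\fn{\bP}^2+\fn{\bQ}^2)\geq0 .
\end{align}
We claim that it implies \eqref{unc}.
For a complex unit vector $\bv$, define $\bP,\bQ$ by $\bv\bv^\top=\bP-\ii\bQ$.
Then $\fn{\bP}^2+\fn{\bQ}^2=1$ and $[\bP,\bQ]=\frac{\ii}{2}(\bar{\bv}\bv^\top-\bv\bv^*)$.
Since $\bM^\top=-\bM$, it follows that $\tr(\bJ^\top[\bP,\bQ])=-\bv^*\bM\bv$.
Let $\bC=(\bA-x)+\ii(\bB-y)$, so that $\bC^\top=\bC$. The matrix
\begin{align*}
[\bC,\bv\bv^\top]=(\bC\bv)\bv^\top-\bv(\bC\bv)^\top
\end{align*}
has squared Frobenius norm $2\|\bC\bv\|^2-2|\bv^*\bC\bv|^2$, and its entrywise imaginary part is $-[\bP,\bB]-[\bA,\bQ]$.
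Replacing $\bv$ by $e^{\ii\pi/4}\bv$ multiplies this matrix by $\ii$ and does not affect \eqref{unc}.
We may therefore assume that the first term in \eqref{second} is at most
\begin{align*}
\|\bC\bv\|^2=\|(\bA-x)\bv\|^2+\|(\bB-y)\bv\|^2-\bv^*\bM\bv ,
\end{align*}
and the claim follows.

The spectrum of $\bM$ is symmetric about $0$.
Lemma~\ref{lem:count}, applied to the intervals $[2^jh,2^{j+1}h]$, gives
\begin{align*}
\fn{[\bA,\bB]}^2\leq mh^2+2\sum_{j\geq0}(2^{j+1}h)^2\frac{36D}{(2^jh)^3}=mh^2+\frac{576D}{h}\leq\frac{e_0}2 .
\end{align*}
Repeat the construction starting from $(\bA,\bB)$, and continue in this way, stopping if the commutator vanishes.
By \eqref{step}, the step with index $j\geq0$ has length at most $4608^{1/2}(2^{-j}me_0)^{1/4}$.
The pairs thus converge to a commuting pair within the asserted distance.
\end{proof}

\begin{rem}
Lemma~\ref{lem:free} is the unconstrained Frobenius-norm problem mentioned in Section~\ref{sec:1}.
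We prove it because we need this exponent for real matrices, and we claim no priority for it.
The use of \eqref{second} is suggested by the instability of non-minimal Yang--Mills connections on surfaces \citep{AB83}; the test vectors in Lemma~\ref{lem:count} imitate Gaussian coherent states.
\end{rem}

Next we drop the bound on one of the two matrices in Lemma~\ref{lem:LS}.
For complex matrices the statement follows from \cite{KS16} by rescaling.
The reduction to a block tridiagonal matrix, which is then cut by projectors, follows \cite{D85}.

\begin{lem}\label{lem:op}
There is an absolute constant $C_2$ with the following property.
If $\bZ,\bB$ are real symmetric, $\|\bZ\|\leq1$ and $\|[\bZ,\bB]\|\leq1$, then there are commuting real symmetric $\widetilde{\bZ},\widetilde{\bB}$ with $\|\bZ-\widetilde{\bZ}\|\leq1/32$ and $\|\bB-\widetilde{\bB}\|\leq C_2$.
\end{lem}
\begin{proof}
Let $\psi$ be the probability density proportional to $(\sin(s/8)/s)^4$.
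It is even, its characteristic function vanishes outside $[-1/2,1/2]$, and $\mu=\int|s|\psi(s)\,ds$ is finite.
Take $\ve=1/320$, and take $\theta\leq\ve/\mu$ as in Lemma~\ref{lem:LS}.
After multiplying $\bB$ by $\theta$, we have $\|[\bZ,\bB]\|\leq\theta$, and it is enough to achieve $\|\bB-\widetilde{\bB}\|\leq2$.

The matrix $\bar{\bZ}=\int\psi(s)e^{\ii s\bB}\bZ e^{-\ii s\bB}\,ds$ is a real symmetric contraction with $\|[\bar{\bZ},\bB]\|\leq\theta$ and $\|\bZ-\bar{\bZ}\|\leq\mu\theta\leq\ve$.
In an eigenbasis of $\bB$, its entries vanish between eigenvalues that differ by more than $1/2$.

For $j\in\mathbb{Z}$, let $\bE_j$ be the spectral projector of $\bB$ for $[2j-1,2j+1)$.
Regard $\bZ_j=\bE_j\bar{\bZ}\bE_j$ and $\bB_j=(\bB-2j)\bE_j$ as operators on $\MC(\bE_j)$.
Lemma~\ref{lem:LS} provides commuting $\bZ_j',\bB_j'$ on this space, within $\ve$ of $\bZ_j,\bB_j$.
Let $\bQ_j^+$ and $\bQ_j^-$ be the spectral projectors of $\bB_j'$ for $[0,\infty)$ and $(-\infty,0)$, so that $\bQ_j^++\bQ_j^-=\bE_j$.
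Let $\bE_j^+$ and $\bE_j^-$ be those of $\bB_j$ for $[1/2,\infty)$ and $(-\infty,-1/2]$.
By Lemma~\ref{lem:std}-(ii), both $\|\bQ_j^-\bE_j^+\|$ and $\|\bQ_j^+\bE_j^-\|$ are at most $2\ve$.

With $\bY_j=\bE_j\bar{\bZ}\bE_{j+1}$, the band structure gives $\bar{\bZ}=\sum_j(\bZ_j+\bY_j+\bY_j^\top)$ and $\bY_j=\bE_j^+\bY_j\bE_{j+1}^-$.
Hence $\bY_j'=\bQ_j^+\bY_j\bQ_{j+1}^-$ is within $4\ve$ of $\bY_j$. Define
\begin{align*}
\widetilde{\bZ}=\sum_j(\bZ_j'+\bY_j'+\bY_j'^\top),\qquad \widetilde{\bB}=\sum_j(2j+1)(\bQ_j^++\bQ_{j+1}^-).
\end{align*}
Every summand of $\widetilde{\bZ}$ commutes with every projector $\bQ_j^++\bQ_{j+1}^-$, so the two matrices commute.
Estimating the three block diagonals separately, we find $\|\bar{\bZ}-\widetilde{\bZ}\|\leq9\ve$, whence $\|\bZ-\widetilde{\bZ}\|\leq1/32$.
Finally, $\bB-\widetilde{\bB}$ is block diagonal, with blocks $\bB_j-\bQ_j^++\bQ_j^-$ of norm at most $2$.
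\end{proof}

A commutator that is small in the Frobenius norm may be large in the spectral norm, so Lemma~\ref{lem:op} cannot be applied directly.
We apply it to a majorant of $(\bI_n+\bA)^{-2}/2$.
The construction is a matrix analogue of Lipschitz truncation \citep{AF84}. A common upper bound in the L\"owner ordering plays the role of the maximal function, as in noncommutative maximal inequalities \citep{J02}.

\begin{lem}\label{lem:major}
Let $\bA\in\MS^N(n)$ have rank at most $r$, and let $\bB$ be real symmetric with $\fn{[\bA,\bB]}^2\leq r$.
Put $\bF=(\bI_n+\bA)^{-1}$.
Then there is a real symmetric $\bZ$ such that
\begin{align*}
\tfrac12\bF^2\leL\bZ\leL\bI_n,\qquad \|[\bZ,\bB]\|\leq1,\qquad \tr(\bA\bZ\bA)\leq12r .
\end{align*}
\end{lem}
\begin{proof}
For a matrix $\bY$, write $\bY_s=e^{\ii s\bB}\bY e^{-\ii s\bB}$.
Let $\bM=-\ii[\bA,\bB]$ and $\bLam=\int_{-1}^1\bM_t^2\,dt$.
The matrix $\bLam$ is real, because $\bM^2$ is real and the interval is symmetric. Also $\tr\bLam\leq2r$.
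From $\bA_s-\bA=\int_0^s\bM_t\,dt$ and the Cauchy--Schwarz inequality,
\begin{align}\label{flow}
(\bA-\bA_s)^2\leL\bLam,\qquad \fn{\bA-\bA_s}\leq\sqrt r\qquad(|s|\leq1).
\end{align}
Since $\bF_s(\bI_n+\bA)=\bI_n+\bF_s(\bA-\bA_s)$ and $\|\bF_s\|\leq1$, every vector $\bv$ satisfies $\|\bF_s(\bI_n+\bA)\bv\|^2\leq2\bv^*(\bI_n+\bLam)\bv$. Equivalently,
\begin{align*}
\bF_s^2\leL\bG:=2\bF(\bI_n+\bLam)\bF\qquad(|s|\leq1).
\end{align*}

Let $\bW=\bI_n-(\bI_n+\bG)^{-1}$. Inversion reverses the L\"owner ordering, so
\begin{align*}
\bW\geL\bI_n-(\bI_n+\bF_s^2)^{-1}\geL\tfrac12\bF_s^2\qquad(|s|\leq1).
\end{align*}
After conjugation, this shows that $\frac12\bF^2\leL\bW_s\leL\bI_n$ for $|s|\leq1$.
The real symmetric matrix $\bZ=\frac12\int_{-1}^1\bW_s\,ds$ inherits these bounds.
Moreover, $\ii[\bB,\bZ]=\frac12(\bW_1-\bW_{-1})$ has norm at most $1$.

The matrix $\bF\bA$ is a contraction of rank at most $r$, and $\bW\leL\bG$.
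Thus $\fn{\bW^{1/2}\bA}^2\leq\tr(\bA\bG\bA)\leq2(r+\tr\bLam)\leq6r$. By \eqref{flow},
\begin{align*}
\tr(\bA\bZ\bA)=\frac12\int_{-1}^1\fn{\bW^{1/2}\bA_{-s}}^2\,ds\leq(\sqrt6+1)^2r\leq12r ,
\end{align*}
as required.
\end{proof}

We can now prove the matrix theorem on which the statistical results rest.

\begin{thm}\label{thm:joint}
There is an absolute constant $C_3$ with the following property.
Let $\bA\in\MS^N(n)$ have rank at most $r$, and let $\bB$ be real symmetric.
Then there are orthonormal vectors $\bu_1,\ldots,\bu_m\in\MC(\bA)$, $m\geq0$, such that the commuting matrices
\begin{align}\label{prime}
\bA'=\sum_{j=1}^m(\bu_j^\top\bA\bu_j)\bu_j\bu_j^\top,\qquad
\bB'=\sum_{j=1}^m(\bu_j^\top\bB\bu_j)\bu_j\bu_j^\top+\bP\bB\bP,
\end{align}
where $\bP=\bI_n-\sum_j\bu_j\bu_j^\top$, satisfy
\begin{align}\label{joint}
\fn{\bA-\bA'}^2+\fn{\bB-\bB'}^2\leq C_3\sqrt r\,\fn{[\bA,\bB]} .
\end{align}
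\end{thm}
\begin{proof}
If $[\bA,\bB]=\bzero$, take a basis of $\MC(\bA)$ consisting of common eigenvectors.
Otherwise, both sides of \eqref{joint} are homogeneous of degree two in $(\bA,\bB)$, and we may assume $\fn{[\bA,\bB]}^2=r$.
In this proof, $\lesssim$ denotes an inequality up to an absolute constant.

\emph{Step 1: a subspace separated from the null space of $\bA$.}
Take $\bF$ and $\bZ$ from Lemma~\ref{lem:major}, and then $\widetilde{\bZ}$ and $\widetilde{\bB}$ from Lemma~\ref{lem:op}.
Let $\bQ$ be the spectral projector of $\widetilde{\bZ}$ for $(1/16,\infty)$. It commutes with $\widetilde{\bB}$, and
\begin{align}\label{QZQ}
\bQ\bZ\bQ\geL\tfrac1{32}\bQ,\qquad(\bI_n-\bQ)\bZ(\bI_n-\bQ)\leL\tfrac3{32}\bI_n .
\end{align}
Let $\bPi$ be the orthogonal projector onto the null space of $\bQ\bZ$. We show that
\begin{align}\label{three}
\|\bF\bPi\|\leq\tfrac12,\qquad \fn{\bA(\bI_n-\bPi)}\lesssim\sqrt r,\qquad \|\bPi\bB(\bI_n-\bPi)\|\lesssim1 .
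\end{align}
If $\bQ\bZ\bv=\bzero$, then
\begin{align*}
\tfrac12\|\bF\bv\|^2\leq\bv^\top\bZ\bv+\bv^\top\bQ\bZ\bQ\bv=\bv^\top(\bI_n-\bQ)\bZ(\bI_n-\bQ)\bv\leq\tfrac3{32}\|\bv\|^2 ,
\end{align*}
which gives the first bound.
Next, $\bI_n-\bPi=\bZ\bQ(\bZ\bQ)^+$, and $\|(\bZ\bQ)^+\|\leq32$ by \eqref{QZQ}.
The second bound follows because $\fn{\bA\bZ}^2\leq\tr(\bA\bZ\bA)\leq12r$.
For the third, $\bPi\bZ\widetilde{\bB}\bQ=\bPi\bZ\bQ\widetilde{\bB}=\bzero$, so
\begin{align*}
\bPi\bB(\bI_n-\bPi)=\bPi\{[\bB,\bZ]+\bZ(\bB-\widetilde{\bB})\}\bQ(\bZ\bQ)^+
\end{align*}
has norm at most $32(1+C_2)$.

\emph{Step 2: diagonalization on this subspace.}
Let $m=\rk(\bPi)$. As $\bF$ is the identity on the null space of $\bA$, the first bound in \eqref{three} forces $m\leq r$.
If $m=0$, the second bound already proves the theorem.
Otherwise, let the columns of $\bU_0\in\mathbb{R}^{n\times m}$ be an orthonormal basis of $\MC(\bPi)$. By \eqref{three},
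\begin{align*}
\fn{[\bU_0^\top\bA\bU_0,\bU_0^\top\bB\bU_0]}\leq\fn{[\bA,\bB]}+2\fn{\bA(\bI_n-\bPi)}\,\|(\bI_n-\bPi)\bB\bPi\|\lesssim\sqrt r .
\end{align*}
Apply Lemma~\ref{lem:free} to these two $m\times m$ matrices.
After an orthogonal change of the columns of $\bU_0$, the resulting commuting matrices are diagonal; call them $\bD_A$ and $\bD_B$.
Using \eqref{three} and $m\leq r$ for the components outside $\MC(\bPi)$, we obtain
\begin{align}\label{U0}
\fn{\bA\bU_0-\bU_0\bD_A}+\fn{\bB\bU_0-\bU_0\bD_B}\lesssim\sqrt r .
\end{align}

\emph{Step 3: moving the basis into $\MC(\bA)$.}
Put $\bY=(\bI_n-\bF)\bU_0$.
Its columns lie in $\MC(\bA)$, since $\bI_n-\bF=\bA\bF$, and its singular values lie in $[1/2,1]$ by \eqref{three}.
Hence $\bU=\bY(\bY^\top\bY)^{-1/2}$ has orthonormal columns $\bu_1,\ldots,\bu_m\in\MC(\bA)$.

Let $(\bH,\bD)$ stand for either $(\bA,\bD_A)$ or $(\bB,\bD_B)$, and set
\begin{align*}
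\bDel=\bH\bY-\bY\bD=(\bI_n-\bF)(\bH\bU_0-\bU_0\bD)-[\bH,\bF]\bU_0 .
\end{align*}
By \eqref{U0} and Lemma~\ref{lem:std}-(i), $\fn{\bDel}\lesssim\sqrt r$.
The symmetry of $\bY^\top\bH\bY$ gives $[\bD,\bY^\top\bY]=\bY^\top\bDel-\bDel^\top\bY$.
Since $t^{-1/2}$ has Lipschitz constant $4$ on $[1/4,1]$, Lemma~\ref{lem:std}-(i) yields
\begin{align}\label{U}
\fn{\bH\bU-\bU\bD}=\fn{\bDel(\bY^\top\bY)^{-1/2}+\bY[\bD,(\bY^\top\bY)^{-1/2}]}\leq10\fn{\bDel}\lesssim\sqrt r .
\end{align}
The left side does not increase when the $j$th diagonal entry of $\bD$ is replaced by $\bu_j^\top\bH\bu_j$, and we make this replacement.
With $\bP=\bI_n-\bU\bU^\top$ we have $\bP(\bI_n-\bF)\bPi=\bzero$, and therefore
\begin{align}\label{rest}
\fn{\bP\bA}=\fn{\bP\bF\bA+\bP(\bI_n-\bF)(\bI_n-\bPi)\bA}\lesssim\sqrt r .
\end{align}
The matrices \eqref{prime} satisfy
\begin{align*}
\fn{\bA-\bA'}^2&=\fn{\bA\bU-\bU\bD_A}^2+\fn{\bA\bP}^2,\\
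\fn{\bB-\bB'}^2&=\fn{\bB\bU-\bU\bD_B}^2+\fn{\bP(\bB\bU-\bU\bD_B)}^2 .
\end{align*}
By \eqref{U} and \eqref{rest}, both are $\lesssim r$, which is \eqref{joint}.
\end{proof}

\section{Approximate equality between two Bayes linear estimators}\label{sec:4}
\subsection{Theoretical results}\label{sec:4.1}
We return to the model \eqref{glm} and to the notation of Section~\ref{sec:2}.
For a second triple, we write $\bH_i'=\bX\bK_i'\bX^\top$ and $\bS'=\bS(\bK_2')$, and $d$ is the distance \eqref{dist}.
The following is the main theorem of the paper.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ for which the following holds.
Let $\bX\in\mathbb{R}^{n\times k}$ have rank $r$, let $\bK_1,\bK_2\in\MS^N(k)$, and let $\bO\in\MS^N(n)$ satisfy $\|\bO\|\leq\kappa$, where $\kappa\geq1$.\\
(i) If $\bO\geL\kappa^{-1}\bI_n$ or $\|\bH_2\|\leq\kappa$, then there is a positive semidefinite triple $(\bO',\bK_1',\bK_2')$ with
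\begin{align}\label{upper}
\bO'\bX\bK_2'=\bX\bK_1'\qquad\text{and}\qquad d^2\leq C\kappa^5\sqrt{r\MR}.
\end{align}
It can be chosen so that the eigenvalues of $\bO'$ lie between the extreme eigenvalues of $\bO$, $\MC(\bH_2')\subseteq\MC(\bH_2)$, and $\|\bH_2'\|\leq\|\bH_2\|$.\\
(ii) If $\bO\geL\kappa^{-1}\bI_n$ and $\|\bH_1\|\leq\kappa$, then every exact triple satisfies $\MR\leq48\kappa^5d^2$.
\end{thm}
\begin{proof}
Put $\bV=(\bI_n+\bH_1)^{-1}$ and $\bV'=(\bI_n+\bH_1')^{-1}$. Then $\bS(\bK_1')-\bS(\bK_1)=\bV-\bV'$.

(i) If $\MR\geq r$, the exact triple $(\bO,\bzero,\bzero)$ has $d^2\leq2r\leq2\sqrt{r\MR}$. So let $\MR<r$.

Apply Theorem~\ref{thm:joint} to $\bA=\bS$ and $\bB=\bO$.
It gives orthonormal vectors $\bu_j\in\MC(\bS)=\MC(\bH_2)\subseteq\MC(\bX)$.
Put $\omega_j=\bu_j^\top\bO\bu_j$, $s_j=\bu_j^\top\bS\bu_j$ and $h_j=s_j/(1-s_j)$.
As $0\leq s_j\leq\|\bS\|<1$, we have $0\leq h_j\leq\|\bH_2\|$. Define
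\begin{gather*}
\bO'=\sum_j\omega_j\bu_j\bu_j^\top+\bP\bO\bP,\\
\bK_1'=\sum_j\omega_jh_j(\bX^+\bu_j)(\bX^+\bu_j)^\top,\qquad
\bK_2'=\sum_jh_j(\bX^+\bu_j)(\bX^+\bu_j)^\top .
\end{gather*}
Since $\bX\bX^+\bu_j=\bu_j$ and $\bO'\bu_j=\omega_j\bu_j$, this triple is exact.
It has the three additional properties, because $\bO'$ is a direct sum of compressions of $\bO$ and $\bH_2'=\sum_jh_j\bu_j\bu_j^\top$.
Moreover, $(\bS',\bO')$ is the pair \eqref{prime}. By Proposition~\ref{pr:risk}-(iii),
\begin{align}\label{two}
\fn{\bS-\bS'}^2+\fn{\bO-\bO'}^2\leq2C_3\sqrt{\kappa r\MR}.
\end{align}

It remains to bound $\bV-\bV'$.
The eigenvalues of the symmetric matrix $\bG=(\bI_n+\bH_2')\bV'$ equal $1$ or $(1+h_j)/(1+\omega_jh_j)$.
Under either hypothesis of (i), they are at most $2\kappa$.
We have
\begin{align*}
\bV-\bV'=\bV(\bH_1'-\bH_1)\bV'=\bV(\bH_1'-\bH_1)(\bI_n-\bS')\bG .
\end{align*}
From $\bH_1'(\bI_n-\bS')=\bO'\bS'$ and the transpose of \eqref{NT},
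\begin{align*}
(\bH_1'-\bH_1)(\bI_n-\bS')=(\bO'-\bO)\bS'+(\bO+\bH_1)(\bS'-\bS)+\bT\bN^\top .
\end{align*}
Here $\|\bV(\bO+\bH_1)\|\leq2\kappa$. Also $\bT\leL\kappa(\bI_n+\bH_1)$, so $\|\bV\bT^{1/2}\|\leq\sqrt\kappa$. It follows that
\begin{align*}
\fn{\bV-\bV'}\leq2\kappa\left(\fn{\bO-\bO'}+2\kappa\fn{\bS-\bS'}+\sqrt{\kappa\MR}\right).
\end{align*}
Together with \eqref{two} and $\MR\leq\sqrt{r\MR}$, this proves \eqref{upper}.

(ii) By \eqref{NT}, $\bN\bT\bV=\bS\bO\bV-(\bI_n-\bS)(\bI_n-\bV)$.
An exact triple satisfies $\bH_2'\bO'=\bH_1'$, so the right side vanishes when $\bS,\bO,\bV$ are replaced by $\bS',\bO',\bV'$.
Subtract the two expressions and use
\begin{align*}
\bS\bO\bV-\bS'\bO'\bV'=(\bS-\bS')\bO\bV+\bS'\bO(\bV-\bV')+\bS'(\bO-\bO')\bV' .
\end{align*}
As $\bS,\bS',\bV,\bV'$ lie between $\bzero$ and $\bI_n$, we get
\begin{align*}
\fn{\bN\bT\bV}\leq(1+\kappa)(\fn{\bS-\bS'}+\fn{\bV-\bV'})+\fn{\bO-\bO'}\leq2\sqrt3\,\kappa d .
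\end{align*}
Finally, $\sqrt{\MR}\leq\fn{\bN\bT\bV}\,\|(\bI_n+\bH_1)\bT^{-1/2}\|$, and the last factor is at most $2\kappa^{3/2}$.
\end{proof}

\begin{rem}
(i) Under the assumptions of \cite{M25}, both parts apply for some $\kappa$, and $d=0$ only for identical triples.
Theorem~\ref{thm:main} therefore contains the equivalence of $\MR=0$ and \eqref{exact}.\\
(ii) The nearby model has a simple form. The coordinates $\bu_j^\top\by$ have uncorrelated errors with variances $\sigma^2\omega_j$, and their signals have second moments $\gamma\omega_jh_j$.
The true and the working signal-to-noise ratios of the $j$th coordinate are thus both $h_j$.\\
(iii) A nonsingular working covariance $\boldsymbol{\Phi}$ in place of $\bI_n$ is covered by applying the theorem to $\boldsymbol{\Phi}^{-1/2}\by$.
\end{rem}

For bounded signals, the priors can be compared directly, without passing to hat matrices.

\begin{cor}\label{cor:signal}
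Suppose that $\|\bO\|$, $\|\bH_1\|$ and $\|\bH_2\|$ are at most $\kappa$, where $\kappa\geq1$ and $\bO$ may be singular.
Then some exact triple satisfies
\begin{align*}
\fn{\bO-\bO'}^2+\sum_{i=1}^2\fn{\bX(\bK_i-\bK_i')\bX^\top}^2\leq C_\kappa\sqrt{r\MR},
\end{align*}
where $C_\kappa$ depends only on $\kappa$.
\end{cor}
\begin{proof}
The triple of Theorem~\ref{thm:main}-(i) has $\|\bH_2'\|\leq\kappa$ and $\|\bH_1'\|=\|\bO'\bH_2'\|\leq\kappa^2$.
The claim follows from $\bH_i-\bH_i'=(\bI_n+\bH_i)\{\bS(\bK_i)-\bS(\bK_i')\}(\bI_n+\bH_i')$.
\end{proof}

The two parts of Theorem~\ref{thm:main} immediately give a necessary and sufficient condition for asymptotic optimality, with no restriction on the growth of the dimensions.

\begin{cor}\label{cor:asymp}
Take a sequence of models with $r\geq1$, $\kappa^{-1}\bI_n\leL\bO\leL\kappa\bI_n$ and $\|\bH_1\|\leq\kappa$, where $\kappa$ is fixed. Then
\begin{align}\label{twosided}
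\frac1{48\kappa^5}\,\frac{\MR}r\leq\frac{\delta^2}r\leq C\kappa^5\left(\frac{\MR}r\right)^{1/2}.
\end{align}
In particular, $\MR/r\to0$ if and only if $\delta^2/r\to0$.
\end{cor}

\subsection{Applications}\label{sec:4.2}
Three concrete models show that neither order in \eqref{twosided} can be changed, and that $\bO$ and $\bK_2$ must both be allowed to move.
In each of them $n\geq k$, the design $\bX$ consists of the first $k$ columns of $\bI_n$, and $\bO=\diag(\boldsymbol{\Gamma},\bI_{n-k})$.
Thus $r=k$ and $\bS=\diag(\bS_0,\bzero)$, where $\bS_0=\bK_2(\bI_k+\bK_2)^{-1}$.
By Proposition~\ref{pr:risk}-(ii),
\begin{align}\label{Rex}
\MR=\fn{(\bI_k+\bK_2)^{-1}(\bK_2\boldsymbol{\Gamma}-\bK_1)(\boldsymbol{\Gamma}+\bK_1)^{-1/2}}^2 .
\end{align}
For an exact triple, $\bO'\bH_2'=\bH_1'$ is symmetric, so $\bO'$ commutes with $\bS'$.
Since $\bS'$ vanishes outside its leading $k\times k$ block, the leading blocks $\boldsymbol{\Gamma}'$ and $\bS_0'$ commute as well.

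\begin{exam}[\textbf{Paired observations: the upper bound is sharp}]\label{ex1}
Let $k$ be even and $0<s\leq1/4$. Put
\begin{align*}
\bSig_1=\bI_{k/2}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\bSig_2=\bI_{k/2}\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\end{align*}
Take $\boldsymbol{\Gamma}=\bI_k+s\bSig_1$, determine $\bK_2$ by $\bS_0=\frac12\bI_k+s\bSig_2$, and let $\bK_1=\frac12(\bK_2\boldsymbol{\Gamma}+\boldsymbol{\Gamma}\bK_2)$.
The diagonal entries of $\bK_2$ are $h_\pm=(1\pm2s)/(1\mp2s)\leq3$.
Each $2\times2$ block of $\bK_1$ has diagonal entries $h_\pm$, whose product is $1$, and an off-diagonal entry in $(0,5/12]$.
Hence $\bK_1$ is positive definite, and all hypotheses of Theorem~\ref{thm:main} hold with $\kappa=4$.

The matrix $\bK_2\boldsymbol{\Gamma}-\bK_1$ has $k$ nonzero entries, each of modulus $s(h_+-h_-)/2\leq16s^2/3$.
Since $\boldsymbol{\Gamma}\geL\frac34\bI_k$, formula \eqref{Rex} gives $0<\MR\leq49ks^4$.

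If $a^2+b^2=1$, then $(a\bSig_1+b\bSig_2)^2=\bI_k$.
So $(\bq^\top\bSig_1\bq)^2+(\bq^\top\bSig_2\bq)^2\leq1$ for every real unit vector $\bq$.
Given an exact triple, let $\bq_1,\ldots,\bq_k$ be a common orthonormal eigenbasis of $\boldsymbol{\Gamma}'$ and $\bS_0'$.
Counting only the off-diagonal entries in this basis, we obtain
\begin{align*}
d^2\geq s^2\sum_{j=1}^k\left\{2-(\bq_j^\top\bSig_1\bq_j)^2-(\bq_j^\top\bSig_2\bq_j)^2\right\}\geq ks^2\geq\tfrac17\sqrt{r\MR}.
\end{align*}
The ratio $\MR/r$ is a continuous function of $s$ alone and tends to $0$ with $s$.
The order in \eqref{upper} is therefore attained for every even $r$, every $n\geq r$ and every sufficiently small value of $\MR/r$.
\end{exam}

\begin{exam}[\textbf{A misspecified prior scale: the lower bound is sharp}]\label{ex2}
Let $\boldsymbol{\Gamma}=\bK_2=\bI_k$ and $\bK_1=(1+s)\bI_k$ with $0<s\leq1$.
Then $\MR=ks^2/\{4(2+s)\}$, while the exact triple $(\bI_n,\bI_k,\bI_k)$ has $d^2=ks^2/\{4(2+s)^2\}$. Hence $\delta^2\leq\MR$.
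\end{exam}

\begin{exam}[\textbf{Moving average errors and a slowly varying prior}]\label{ex3}
Let $\boldsymbol{\Gamma}$ be the tridiagonal matrix with diagonal entries $1$ and adjacent entries $1/4$.
Let $\bK_2=\diag(h_1,\ldots,h_k)$ with $h_j=j/(2k-j)$, so that $\bS_0$ has diagonal entries $j/(2k)$, and let $\bK_1=\bK_2^{1/2}\boldsymbol{\Gamma}\bK_2^{1/2}$.
The $(j,l)$ entry of $\bK_2\boldsymbol{\Gamma}-\bK_1$ vanishes unless $|j-l|=1$, and then its modulus is at most $|h_j-h_l|/4\leq1/(2k)$.
As $\boldsymbol{\Gamma}\geL\frac12\bI_k$, we get $\MR\leq1/k$.
Theorem~\ref{thm:main} with $\kappa=2$ shows that $\delta^2$ stays bounded as $k\to\infty$.

This fails if either $\bK_2$ or $\bO$ is held fixed.
If $\bK_2'=\bK_2$, then $\boldsymbol{\Gamma}'$ must be diagonal, and $d^2\geq(k-1)/8$.
If $\bO'=\bO$, then $\bS_0'$ must be diagonal in the sine basis, because $\boldsymbol{\Gamma}$ has these eigenvectors and simple eigenvalues.
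The squared entries of each sine vector $\bq$ are invariant under $j\mapsto k+1-j$, so $\bq^\top\bS_0\bq=(k+1)/(4k)$. Consequently
\begin{align*}
d^2\geq\sum_{j=1}^k\left(\frac j{2k}-\frac{k+1}{4k}\right)^2=\frac{k^2-1}{48k}.
\end{align*}
In both cases $d^2/r$ stays away from $0$, although the total excess risk $\MR$ tends to $0$.
\end{exam}

\section{Concluding remarks}\label{sec:5}
The condition $\bO\bX\bK_2=\bX\bK_1$ governs near optimality as well as exact optimality of the BLE based on spherical errors.
An excess risk $\rho$ per coefficient places the model within squared distance $O(\sqrt\rho)$ per coefficient of an exact model with the same design, and this order is optimal.

Some points remain open.
The constant $C$ is not explicit, because it depends on $\theta$ in Lemma~\ref{lem:LS}, and we have not tried to optimize the power of $\kappa$.
Our loss concerns $\bX\bbe$; the rate for the unweighted loss for $\bbe$ under an ill-conditioned design is not determined here.

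\end{document}
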